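# Sharp dimension dependence of a relaxed inertial and viscosity method for sparse recovery under a restricted eigenvalue condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Che, Zhuang, Wang and Chen proposed a relaxed inertial and viscosity method for the split feasibility problem and analysed it with a negligible inertial term. We determine how much faster their iteration can be for the noiseless recovery of an $s$-sparse vector in $\mathbb R^n$, with one sign half-space per iteration. We assume a restricted eigenvalue condition with fixed constants, a large ratio $n/s$ and small viscosity parameters. After the data are rescaled, an explicit rule with inertial parameters in $\{0,1/2\}$ halves a given error bound in $O(\log(n/s))$ iterations. We construct an example on which no choice of parameters, started from rest, improves this order. On the same example, negligible momentum requires $\Omega(\sqrt{n/s})$ iterations. More generally, suppose that the inertial parameters are at most a fixed $\bar\theta\in[1/2,1)$ and that the error may temporarily reach $B$ times the given bound, where $B$ exceeds an absolute constant. Then the optimal worst-case halving time has order $\log(n/s)+B^{-1}\sqrt{n/s}$.

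**Keywords** Split feasibility problem · Sparse reconstruction · Inertial extrapolation · Iteration complexity · Lower bound

**Mathematics Subject Classification** 65K05 · 90C25 · 94A12

## 1 Introduction

Let $c$ and $q$ be convex functions on $\mathbb R^n$ and $\mathbb R^m$, let $C=\{c\le0\}$ and $Q=\{q\le 0\}$, and let $A\in\mathbb R^{m\times n}$. The split feasibility problem (SFP) [6] asks for $x\in C$ with $Ax\in Q$. Byrne's CQ algorithm [4] projects onto $C$ and $Q$. Yang [18] replaced these sets by the half-spaces

$$C_k=\{x\mid c(x_k)+\langle\xi_k,x-x_k\rangle\le0\},\qquad Q_k=\{y\mid q(Ax_k)+\langle\zeta_k,y-Ax_k\rangle\le0\},$$

where $\xi_k\in\partial c(x_k)$ and $\zeta_k\in\partial q(Ax_k)$.

Che et al. [7] put both half-spaces into one objective,

$$f_k(x)=\tfrac12\|(I-P_{C_k})x\|^2+\tfrac12\|(I-P_{Q_k})Ax\|^2,$$

and introduced the iteration

$$\begin{cases}
y_k=x_k+\theta_k(x_k-x_{k-1}),\qquad t_k=4\rho_kf_k(y_k)/\|\nabla f_k(y_k)\|^2,\\
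d_k=-t_k\nabla f_k(y_k)+\tau\beta_kd_{k-1},\qquad z_k=y_k+d_k,\\
x_{k+1}=\alpha_k\gamma g(z_k)+(I-\alpha_kD)P_{C_k}z_k .
\end{cases}\tag{1}$$

Here $\theta_k\in[0,1)$, $\beta_k\in[0,\frac12)$, $\rho_k,\alpha_k\in(0,1)$, $\tau\in(0,1]$, $\gamma>0$ and $d_0=-t_1\nabla f_1(y_1)$. The map $g$ is a contraction and $D$ is a strongly positive matrix. Their convergence theorem assumes, among other conditions, that

$$\beta_k\le\alpha_k^2,\qquad \theta_k\|x_k-x_{k-1}\|=o(\alpha_k).\tag{2}$$

It gives no rate. The authors report that the method is robust to the sparsity level in signal recovery. The noiseless form of their test problem is

$$c(x)=\|x\|_1-\|\bar x\|_1,\qquad q(y)=\|y-b\|,\qquad b=A\bar x,\tag{3}$$

where $\bar x$ has at most $s$ nonzero entries and the radius $\|\bar x\|_1$ is given.

Subgradient projections were applied to compressed sensing by Carmi and Gurfil [5]. For well-conditioned instances of (3), the classical analysis of Polyak [15] gives $O(n/s)$ iterations per halving of the error. Better bounds are known for methods that use other operations. Roulet et al. [16] obtain a factor $\sqrt n$ by smoothing and restarting. Ding and Wang [9] point out the linear dependence on $n$ in the guarantee for Polyak steps, and their restarted mirror descent has a factor $s\log n$. With exact projections onto the $\ell_1$-ball, the rate is dimension-free for Gaussian matrices at a fixed, sufficient sampling ratio [14]. We know of no logarithmic bound for a relaxed CQ method.

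This leads us to ask how far (1) can be improved by changing only its scalar parameters and the scale of $(A,b)$. Assume a restricted eigenvalue condition with fixed constants, large $n/s$, sign subgradients and small viscosity parameters, all made precise in Sect. 2. We prove the following.

1. An explicit rule with $\theta_k\in\{0,\frac12\}$ and $\beta_k=0$ halves a given error bound in $O(\log(n/s))$ iterations. The rule uses $s$ and the restricted eigenvalue constant.
2. On a suitable instance, every choice of parameters and scale needs $\Omega(\log(n/s))$ iterations to halve the error from rest. Under a finite-horizon form of (2), it needs $\Omega(\sqrt{n/s})$.
3. Speed requires temporary growth of the error. For $\theta_k\le\bar\theta$ with fixed $\bar\theta\in[\frac12,1)$, we find the trade-off between the two up to constant factors.

Thus inertia can reduce the worst-case halving time of (1) exponentially, and keeping it negligible gives up this gain. Our rule depends on the reformulation in [7], which lets the stepsize act on $C_k$.

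Several ingredients are known. Inertia combined with strong over-relaxation is unstable, as the scalar example in [13, Example 10] shows; we use this instability deliberately. Geometrically decreasing subgradient steps are studied in [11], and their coordinatewise effect is the principle of the $\beta$-encoder [8]. Our stages imitate thresholding with continuation [17]. For acceleration by occasional long steps in smooth minimization, see [1]. The example is built on Kashin's theorem [12].

Section 2 fixes the assumptions. Section 3 presents the parameter rule and its analysis, and Sect. 4 contains the example and the lower bounds.

## 2 Preliminaries

We consider problem (3) throughout, and write $\omega=\sqrt{s/n}$ and $r_+=\max\{r,0\}$. We always take

$$\xi_k\in\partial c(x_k)\cap\{-1,1\}^n .$$

This is the only subgradient when $x_k$ has no zero entry. Thus $C_k=\{x\mid\langle\xi_k,x\rangle\le\|\bar x\|_1\}$, and we have $\bar x\in C_k$ and $b\in Q_k$. Moreover $P_{Q_k}Ax_k=b$. We run (1) without a stopping test and set $t_k\nabla f_k(y_k)=0$ if the gradient vanishes.

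**Lemma 1** *Suppose that $\nabla f_k(y_k)\ne0$, and put $\ell_k=2f_k(y_k)/\|\nabla f_k(y_k)\|$.*

(i) $\|y_k-t_k\nabla f_k(y_k)-\bar x\|^2\le\|y_k-\bar x\|^2-4\rho_k(1-\rho_k)\ell_k^2$.

(ii) *Every value $t_k\in(0,2/(1+\|A\|^2))$ is produced by some $\rho_k\in(0,1)$.*

*Proof* A closed convex set $\Omega$ containing $w$ satisfies $\langle y-P_\Omega y,y-w\rangle\ge\|y-P_\Omega y\|^2$. Hence $\langle\nabla f_k(y_k),y_k-\bar x\rangle\ge2f_k(y_k)$, and expanding the square gives (i). The Cauchy–Schwarz inequality gives $\|\nabla f_k\|^2\le2(1+\|A\|^2)f_k$. Therefore $\rho_k=t_k\|\nabla f_k(y_k)\|^2/(4f_k(y_k))<1$ in (ii). □

The first definition is a form of the restricted eigenvalue condition of [3].

**Definition 1** Let $\Lambda,K\ge1$. A nonzero matrix $A$ satisfies $\mathrm{RE}(\Lambda,K)$ if

$$\|A\|\,\|h\|\le K\|Ah\|\quad\text{whenever}\quad\|h\|_1\le\Lambda\sqrt s\,\|h\|.$$

This condition is invariant under scaling of $A$. For fixed $\Lambda$, it follows with $K=2\|A\|$ from the restricted isometry property with constant $1/2$ and order a sufficiently large multiple of $s$, by the usual decomposition into blocks [10, Chap. 6].

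**Definition 2** Let $L_g$ be the Lipschitz constant of $g$. The viscosity is *small at scale* $\Delta>0$ in iteration $k$ if

$$\alpha_k(\gamma L_g+\|D\|)\le\omega,\qquad \alpha_k\|\gamma g(\bar x)-D\bar x\|\le\omega\Delta .$$

Since $\|P_{C_k}z_k-\bar x\|\le\|z_k-\bar x\|$, we then have

$$x_{k+1}=P_{C_k}z_k+v_k,\qquad\|v_k\|\le\omega(\Delta+\|z_k-\bar x\|).\tag{4}$$

We use no other property of $g$ and $D$. A lower bound needs some such restriction, because $g$ could otherwise supply the solution.

**Lemma 2** (Kashin [12]; see [2, Lecture 4]) *There is an absolute constant $\kappa\in(0,1)$ such that, for every $d\ge 1$, some orthogonal $d\times d$ matrix $U$ satisfies*

$$\|x\|_1+\|Ux\|_1\ge\kappa\sqrt d\,\|x\|\quad\text{for all }x\in\mathbb R^d.$$

## 3 Algorithm and convergence

The rule involves a large absolute constant $M$ and a small absolute constant $c_0>0$, chosen in this order. The constants implied by $O(\cdot)$ and $\lesssim$ in this section are absolute and do not depend on $M$ or $c_0$. We assume that

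$$A\text{ satisfies }\mathrm{RE}(2M+2,K),\qquad\varepsilon:=c_0K^{-4},\qquad\omega\le\varepsilon^2,\qquad\|A\|^2=\omega.\tag{5}$$

The last condition is arranged by multiplying $A$ and $b$ by one scalar, which does not change the solutions. Note that $\omega\log(1/\omega)\le\sqrt\omega\le\varepsilon$, and that $\varepsilon/\omega\ge1/c_0$.

We always take $\beta_k=0$. Let $S(\theta,t)$ be an iteration of (1) with $\theta_k=\theta$ and with $\rho_k$ chosen so that $t_k=t$. By Lemma 1(ii), the following two kinds of *blocks* are admissible:

- a *pumping block* is $S(0,2-2\omega)$ followed by $S(\frac12,2-2\omega)$;
- a *damping block* is the single iteration $S(0,\frac74)$.

---

**Algorithm 1. One stage of the parameter rule for (1)**

The input is the current iterate, a bound $\Delta$ on its distance to $\bar x$, and a level $B\in[1,\varepsilon/\omega]$. Below, $\varphi=c(x)/(\sqrt n\,\Delta)$ is evaluated at the current iterate $x$.

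**Step 1.** If $\varphi<M\omega$, go to Step 4. Otherwise set $\Sigma=0$.

**Step 2.** While $\Sigma<\varepsilon/\omega$, do the following: add $\varphi$ to $\Sigma$, and perform a pumping block if $\varphi<B$ or a damping block if $\varphi\ge B$.

**Step 3** (one *round*)**.** Set $\varphi_*=\varphi$. Perform damping blocks, checking after each one, until $\varphi\le\varphi_*/2$, or $\varphi<M\omega$, or $2000$ blocks have been performed. If now $M\omega\le\varphi\le\varphi_*/2$, repeat Step 3.

**Step 4.** Perform one iteration with $\theta_k=0$ and $\rho_k=\frac12$.

---

Pumping makes the small coordinates oscillate with geometrically growing amplitude. This enlarges $c(x_k)$, and with it the steps that shrink the large coordinates. Step 3 removes the oscillation, so the net effect resembles soft thresholding. Step 4 then makes progress on $Ax=b$.

In Lemmas 3–6, the viscosity is small at scale $\Delta$. All estimates are homogeneous, so we normalize $\Delta=1$. By Lemma 1(i) and (4), every iteration satisfies

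$$1+\|x_{k+1}-\bar x\|\le(1+\omega)(1+\|y_k-\bar x\|).\tag{6}$$

Fix a set $J$ of $s$ indices containing the support of $\bar x$. Let $T$ be its complement and $p=n-s$. On $\mathbb R^T$ we use

$$[X,Y]=\frac1p\sum_iX_iY_i,\qquad|X|_1=\frac1p\sum_i|X_i|,\qquad|X|_2=[X,X]^{1/2}.$$

Thus $|X|_1\le|X|_2$, and sign vectors have both norms equal to one. To a point $x$ we attach

$$X=\sqrt p\,x_T,\qquad a=|X|_1,\qquad Z_i=(|X_i|-4a)_+,\qquad V=\big(\|x_J-\bar x_J\|^2+|Z|_2^2\big)^{1/2}.$$

Here $a$ measures the oscillation, and $V$ measures the error with the oscillation removed. We have $|X|_2=\|x_T\|$ and $c(x)=\sqrt p\,a+\|x_J\|_1-\|\bar x\|_1$. Hence

$$\max\{a,V\}\le\|x-\bar x\|\le V+4a,\qquad|\varphi-a|\le\omega^2a+\omega V.\tag{7}$$

Call $x$ *regular* if $V\le2$ and $a\ge M\omega/2$. At a regular point, $|\varphi-a|\le a/100$.

**Lemma 3** *Let an iteration of a block lead from $x$, through the extrapolated point $y$, to $x^+$. Put $Y=\sqrt p\,y_T$, $\sigma=(\xi_k)_T$ and $H=1+\|x-\bar x\|+\|y-\bar x\|$. Let $\hat t=2$ for pumping and $\hat t=\frac74$ for damping. Then*

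$$X^+=Y-\hat t\,[\sigma,Y]_+\sigma+e,\qquad|e|_2+\|x_J^+-y_J\|\lesssim\omega H.$$

*Proof* Put $\nu=\xi_k/\sqrt n$, $\psi=(\langle\xi_k,y\rangle-\|\bar x\|_1)/\sqrt n$ and $r=(I-P_{Q_k})Ay$. Then

$$\nabla f_k(y)=\psi_+\nu+A^\top r,\qquad\psi_+\le H,\qquad\|A^\top r\|\le\|A\|\,\|Ay-b\|\le\omega H.$$

Since $t_k\ge1$, the point $y-t_k\psi_+\nu$ lies in $C_k$. Nonexpansiveness of $P_{C_k}$, the bound (4) and $|t_k-\hat t|\le2\omega$ give

$$\|x^+-(y-\hat t\psi_+\nu)\|\lesssim\omega H.$$

As $\|\nu_J\|=\omega$, the estimate on $J$ follows. Next,

$$\psi=\sqrt{p/n}\,[\sigma,Y]+\frac{\|x_J\|_1-\|\bar x\|_1+\langle(\xi_k)_J,y_J-x_J\rangle}{\sqrt n}=[\sigma,Y]+O(\omega H).$$

Finally, $\sqrt p\,\nu_T=\sqrt{p/n}\,\sigma$ and $1-\sqrt{p/n}\le\omega^2$, which gives the estimate on $T$. □

Suppose that a block starts at a regular point with value $a$. By (6) and (7), $H\lesssim1+a$ throughout the block. For $M$ large and $c_0$ small, the errors in Lemma 3 therefore satisfy

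$$|e|_2\lesssim\omega(1+a),\qquad|e|_2\le a/1000.\tag{8}$$

**Lemma 4** *Let a block start at a regular point, and let primes denote the quantities at its end. Then $1.1a\le a'\le13a$ for pumping and $0.7a\le a'\le13a$ for damping. Moreover, with $\lambda=|(Z-a/4)_+|_1$,*

$$V'\le\big(V^2-a\lambda/2\big)^{1/2}+O(\omega(1+a)),\tag{9}$$

$$|Z'|_1\le\lambda+O\big(\omega^2(a+1/a)\big).\tag{10}$$

*Proof* Put $\delta=a/1000$. Along with the bounds on $a'$, we first prove the coordinatewise estimate

$$Z_i'\le(Z_i-a/2+E_i)_+,\qquad E_i\ge0,\quad|E|_2\lesssim\omega(1+a).\tag{11}$$

**Case 1** The block is a damping block. Then $X'=X-\frac74a\sigma+e$ and $[\sigma,X]=a$. Hence $a'\le3a$ and $a'\ge[-\sigma,X']\ge\frac34a-\delta\ge0.7a$. Since $|X_i|\le Z_i+4a$,

$$|X_i'|\le\max\{|X_i|-\tfrac74a,\tfrac74a\}+|e_i|\le Z_i+\tfrac94a+|e_i|.$$

Subtracting $4a'\ge2.8a$ gives (11).

**Case 2** The block is a pumping block. Its first iteration gives $\tilde X=X-2a\sigma+e$. The second uses a sign vector $\tilde\sigma$ of $\tilde X$ and the extrapolated vector

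$$Y=\tilde X-a\sigma+\tfrac12e=X-3a\sigma+\tfrac32e.$$

Put $\chi=-[\sigma,\tilde\sigma]$ and $F=[\tilde\sigma,Y]$. From

$$a-\delta\le[-\sigma,\tilde X]\le|\tilde X|_1=[\tilde\sigma,\tilde X]\le a+2a\chi+\delta$$

we obtain $a\chi\ge-\delta$ and

$$F\ge|\tilde X|_1+a\chi-\tfrac12\delta\ge a(1+\chi)-\tfrac32\delta\ge a/2 .$$

Thus $X'=Y-2F\tilde\sigma+\tilde e$. Since $F\le|Y|_1\le4a+\frac32\delta$, we get $a'\le13a$. Testing $X'$ against $-\tilde\sigma$ and against $-\sigma$ gives

$$a'\ge F-\delta,\qquad a'\ge2a-2F\chi-\tfrac52\delta .$$

If $\chi\ge\frac15$, the first inequality yields $a'\ge1.2a-2.5\delta$. If $\chi<\frac15$, the two together yield $1.4a'\ge2a-2.9\delta$. In both cases $a'\ge1.1a$.

For (11), write

$$X_i'=\tilde X_i-(2F+a\sigma_i\tilde\sigma_i)\tilde\sigma_i+\tfrac12e_i+\tilde e_i .$$

The coefficient in parentheses is nonnegative and at most $2(a'+\delta)+a\le3a'$. Also $|\tilde X_i|\le Z_i+2a+|e_i|$. Therefore

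$$|X_i'|\le\max\{|\tilde X_i|,3a'\}+\tfrac12|e_i|+|\tilde e_i|\le Z_i+3a'+\tfrac32|e_i|+|\tilde e_i|.$$

Subtracting $4a'$ gives (11).

We now deduce the two remaining estimates. By (11),

$$Z_i'\le(Z_i-a/4)_++(E_i-a/4)_+ .$$

The inequality $(E_i-a/4)_+\le E_i^2/a$ proves (10). We also have $(Z_i-a/4)_+^2\le Z_i^2-\frac a2(Z_i-a/4)_+$. By Lemma 3, $x_J$ moves by $O(\omega(1+a))$ during the block. The triangle inequality now proves (9). □

A round *stalls* if it ends with $\varphi\ge M\omega$ and $\varphi>\varphi_*/2$. Such a round has $2000$ blocks and is the last round of the stage. The next lemma shows that a stall is caused by large coordinates.

**Lemma 5** *Suppose that a round stalls and that all its blocks start at regular points. Then $|Z_*|_1>a_*/48$, where the star refers to the start of the round.*

*Proof* Suppose that $|Z_*|_1\le a_*/48$. Define $W_i=\operatorname{sign}(X_{*,i})Z_{*,i}$. Let $X_j$ be the vector after $j$ blocks of the round, and put $r_j=|X_j-W|_2$. Then $r_0\le4a_*$.

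For $j<2000$ we have $\varphi_j>\varphi_*/2$. Hence $a_j\ge a_*/3$ and $|W|_1\le a_j/16$. It follows that

$$|X_j-\tfrac74a_j\sigma_j-W|_2^2\le r_j^2-\tfrac72a_j(a_j-|W|_1)+\tfrac{49}{16}a_j^2\le r_j^2-a_j^2/5 .$$

If $r_j\le4a_*$, this and (8) give

$$r_{j+1}\le r_j-\frac{a_j^2}{40a_*}+\frac{a_j}{1000}\le r_j-\Big(\frac1{120}-\frac1{1000}\Big)a_j\le r_j-\frac{a_*}{450}.$$

By induction $r_{2000}<0$, which is impossible. □

**Lemma 6** *Every block of a stage starts at a regular point and ends with $V\le1+O(\varepsilon)$. If the blocks start with the values $a_1,\dots,a_N$, then*

$$N\lesssim\log\frac1\omega+\frac{\varepsilon}{\omega B},\qquad\sum_j(1+a_j)\lesssim\frac\varepsilon\omega,\qquad\sum_j\frac1{a_j}\lesssim\frac1\omega.\tag{12}$$

*Proof* The first block, if there is one, starts with $V\le1$ and $\varphi\ge M\omega$. This point is regular by (7). Suppose that the first $i$ blocks start at regular points. We prove (12) for these blocks, with constants independent of $i$.

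Consider Step 2. Until $\varphi$ first reaches $B$, the values $a_j$ lie in $[M\omega/2,2B]$ and grow by factors of at least $1.1$. There are $O(\log(1/\omega))$ such blocks, and the reciprocals of their values sum to $O(1/\omega)$.

In the rest of Step 2 we have $a_j\ge B/2$, because pumping increases $a$ and damping is used only when $\varphi\ge B$. Each of these blocks adds at least $B/3$ to $\Sigma$. So there are $O(\varepsilon/(\omega B))$ of them, and their reciprocals also sum to $O(1/\omega)$.

The test on $\Sigma$ bounds the sum of all but the last of the values $a_j$ in Step 2 by $O(\varepsilon/\omega)$. The last is at most $13$ times its predecessor, or equals $a_1\le1$. Hence the whole sum, and the value of $a$ on leaving Step 2, are $O(\varepsilon/\omega)$.

Consider Step 3. The successive values $\varphi_*$ lie between $M\omega/3$ and $O(\varepsilon/\omega)$, and each is at most half the preceding one. So there are $O(\log(1/\omega))$ rounds, and their starting values satisfy

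$$\sum a_*\lesssim\varepsilon/\omega,\qquad \sum1/a_*\lesssim1/\omega.$$

A round has at most $2000$ blocks. Within it, $a_j\ge a_*/3$, and $1+a_j\lesssim1+a_*$ by (6) and (7). Since $\log(1/\omega)\le\varepsilon/\omega$, this proves (12) for the first $i$ blocks.

Summing (9) shows that $V\le1+O(\varepsilon)\le2$ at the end of block $i$. If another block follows, it also starts with $a\ge M\omega/2$:

- after pumping, $a$ has increased;
- after damping in Step 2, $a\ge B/2$;
- after damping in Step 3, another block is performed only if $\varphi\ge M\omega$, and (7) applies.

This completes the induction. □

We can now prove the upper bound.

**Theorem 1** *There are absolute constants $M$ and $c_0$ with the following property. Consider (3) under assumption (5), and let $1\le B\le\varepsilon/\omega$. Suppose that a stage of Algorithm 1 starts within $\Delta$ of $\bar x$ and that the viscosity is small at scale $\Delta$ during the stage. Then*

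(i) *the stage has $O\big(\log(n/s)+\varepsilon B^{-1}\sqrt{n/s}\big)$ iterations;*

(ii) *all its iterates lie within $O(B\Delta)$ of $\bar x$;*

(iii) *its last iterate lies within $(1-\varepsilon)\Delta$ of $\bar x$.*

*Proof* Normalize $\Delta=1$. Part (i) follows from (12).

A pumping block starts with $a\le2B$. By (6) and (7), its iterates lie within $O(B)$ of $\bar x$. All other iterations have $y_k=x_k$, and there are $O(\varepsilon/\omega)$ of them. By (6), any run of such iterations multiplies $1+\|x_k-\bar x\|$ by at most $e^{O(\varepsilon)}$. This proves (ii).

For (iii), we distinguish the two ways of reaching Step 4.

**Case 1** The last round stalls. Let the star refer to its start. Since $\lambda\le|Z|_1$, we can iterate (10). With (12) and Lemma 5, every block $j$ before that round satisfies

$$\lambda_j\ge|Z_*|_1-O(\omega)\ge a_*/48-O(\omega)\ge a_*/100 .$$

The last inequality holds for large $M$, because $a_*\ge M\omega/2$.

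The blocks of Step 2 satisfy $\sum a_j\ge\varepsilon/(2\omega)$. Squaring (9), summing and using (12), we obtain

$$V_*^2\le1+O(\varepsilon)-\frac{\varepsilon a_*}{400\,\omega}.$$

Now use $V_*\le(1+V_*^2)/2$, the bound (7) and $\varepsilon/\omega\ge16000$. They give

$$\|x_*-\bar x\|\le1+O(\varepsilon)-\frac{\varepsilon a_*}{800\,\omega}+4a_*\le1+O(\varepsilon)-\frac{M\varepsilon}{2000}.$$

The remaining $2001$ iterations have $y_k=x_k$ and add $O(\omega)$ by (6). Thus (iii) holds once $M$ is large enough. This fixes $M$.

**Case 2** Step 4 starts at a point $x_k$ with $\varphi<M\omega$. Put $h=x_k-\bar x$. We have $V\le1+O(\varepsilon)$, by Lemma 6 or trivially if no block was performed. Then (7) gives $a\le2(M+2)\omega\le\varepsilon$, so

$$\|h\|\le1+O(\varepsilon)\le2 .$$

If $\|h\|\le\frac12$, then (iii) follows from (6). Otherwise $c(x_k)<M\sqrt s$ implies

$$\|h\|_1\le c(x_k)+2\|h_J\|_1\le(2M+2)\sqrt s\,\|h\|.$$

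By (5), $R:=\|Ah\|/\sqrt\omega\ge1/(2K)$. In Step 4 we have $2f_k(x_k)=\varphi_+^2+\omega R^2$ and $\|\nabla f_k(x_k)\|\le\varphi_++\omega R$. Therefore

$$\ell_k\ge\frac{R^2}{M+R}\ge\frac1{4(M+1)K^2}.$$

Lemma 1(i) and (4) yield

$$\|x_{k+1}-\bar x\|\le\|h\|-\frac{\ell_k^2}4+3\omega\le1+O(\varepsilon)-\frac1{64(M+1)^2K^4}.$$

Since $\varepsilon=c_0K^{-4}$, this is at most $1-\varepsilon$ for small $c_0$. □

From now on $M$ and $c_0$ are fixed, and implied constants may depend on them.

**Corollary 1** *Consider (3) under assumption (5), and let $\|x_1-\bar x\|\le\Delta$.*

(i) *Let $B\ge1$, and let the viscosity be small at scale $\Delta/2$. Then repeated stages stay within $O(B\Delta)$ of $\bar x$ and reach an error of at most $\Delta/2$ in*

$$O\big(K^4\log(n/s)+B^{-1}\sqrt{n/s}\big)\quad\text{iterations}.$$

(ii) *Let $\alpha_k\downarrow0$, $\alpha_1(\gamma L_g+\|D\|)\le\omega$, $\Theta\ge\|\gamma g(\bar x)-D\bar x\|$ and $\alpha_1\Theta\le\omega\Delta$. Run stages with level $\varepsilon/\omega$ and bounds*

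$$\Delta_1=\Delta,\qquad\Delta_{j+1}=\max\{(1-\varepsilon)\Delta_j,\ \alpha_{k_{j+1}}\Theta/\omega\},$$

*where $k_j$ is the first index of stage $j$. Then $x_k\to\bar x$. Each accuracy $\eta\in(0,\Delta/2]$ with $\eta\ge\alpha_1\Theta/\omega$ is reached in $O(K^4\log(n/s)\log(\Delta/\eta))$ iterations.*

*Proof* For (i), use the level $\min\{B,\varepsilon/\omega\}$ and multiply the bound by $1-\varepsilon$ after each stage. After $O(1/\varepsilon)$ stages it is at most $\Delta/2$.

For (ii), Theorem 1 applies to every stage by induction. We have $\Delta_j\to0$ and $\Delta_j\le\max\{(1-\varepsilon)^{j-1}\Delta,\eta\}$. The three parts of Theorem 1 give both assertions. □

## 4 Lower bounds

### 4.1 A signal recovery example

We use the sampling ratio $m=n/2$ of the experiment in [7]. Put

$$\Lambda=2M+2,\qquad\kappa_1=3\kappa/5,\qquad d=\lceil(2\Lambda/\kappa_1)^2s\rceil,$$

and let $m\ge2d$. Take orthogonal matrices $U_1,U_2$ from Lemma 2, of orders $d$ and $m-d$. Define

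$$U=\operatorname{diag}(U_1,U_2),\qquad A_0=\tfrac15\,(3I,\ 4U),\qquad\bar x=(\mathbf 1_s,0),\qquad\bar h=\frac{(4\cdot\mathbf 1_s,\ -3U^\top\mathbf 1_s)}{5\sqrt s}.$$

Here $\mathbf 1_s\in\mathbb R^m$ is the sum of the first $s$ unit vectors. Then $A_0A_0^\top=I$, $A_0\bar h=0$, $\|\bar h\|=1$ and $\langle\bar x,\bar h\rangle=\frac45\sqrt s$.

**Lemma 7** *The matrix $A_0$ satisfies $\mathrm{RE}(\Lambda,K_0)$ with $K_0=2(1+\sqrt2/\kappa_1)$. Moreover, put $\varpi=10\sqrt{d/n}$. Every vector $u=\eta\xi+A_0^\top r$ with $\eta\in\mathbb R$, $\xi\in\{-1,1\}^n$ and $r\in\mathbb R^m$ satisfies*

$$|\langle u,\bar h\rangle|\le\varpi\|u\|.\tag{13}$$

*Proof* After a permutation of its columns, $A_0$ is block diagonal with blocks $A_i=\frac15(3I,4U_i)$ having $m_i\ge d$ rows. The kernel of $A_i$ consists of the vectors $h'=\frac15(4U_ix,-3x)$. By Lemma 2, they satisfy $\|h'\|_1\ge\kappa_1\sqrt{m_i}\|h'\|$.

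Decompose $h\in\mathbb R^{2m_i}$ as $h'+h''$, with $h'$ in this kernel and $\|h''\|=\|A_ih\|$. Since $\|h''\|_1\le\sqrt{2m_i}\|h''\|$,

$$\|h\|\le\frac{\|h\|_1}{\kappa_1\sqrt d}+\frac{K_0}2\|A_ih\|.$$

By Minkowski's inequality, the same estimate holds for $A_0$ on $\mathbb R^n$. If $\|h\|_1\le\Lambda\sqrt s\|h\|$, its first term is at most $\|h\|/2$. This proves $\mathrm{RE}(\Lambda,K_0)$.

Next, $\|A_0\xi\|\le\frac75\sqrt m$. So the squared distance from $\xi$ to the range of $A_0^\top$ is at least $n-\frac{49}{50}n$, and $\|u\|\ge|\eta|\sqrt{n/50}$. The unit vector $\bar h$ has at most $2d$ nonzero entries and lies in the kernel of $A_0$. Hence $|\langle u,\bar h\rangle|\le|\eta|\sqrt{2d}$, which gives (13). □

### 4.2 The number of iterations

The parameters in the next theorem may depend on the iterates and even on $\bar x$.

**Theorem 2** *There is an absolute constant $c_1>0$ with the following property. Apply (1), with sign subgradients and any admissible parameters, to (3) with the signal $\bar x$ above and any positive multiple $A$ of $A_0$. Let $x_0=x_1$ and $\|x_1\|\le\sqrt s/20$, and let the viscosity be small at scale $\Delta=\|x_1-\bar x\|$. Suppose that $\|x_{N+1}-\bar x\|\le\Delta/2$, and put*

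$$B=\max_{k\le N}\|x_k-\bar x\|/\Delta,\qquad\bar\theta=\max_{k\le N}\theta_k .$$

*Then*

(i) $N\min\{N,(1-\bar\theta)^{-1}\}\,B\ge c_1\sqrt{n/s}$;

(ii) $76^N\ge c_1\sqrt{n/s}$;

(iii) $N\ge c_1\sqrt{n/s}$, *provided that $\beta_k\le\omega$ and $\theta_k\|x_k-x_{k-1}\|\le\omega\Delta$ for all $k\le N$.*

*Proof* Put $H_k=\max_{j\le k}\|x_j-\bar x\|\ge\Delta$. Then $\|y_k-\bar x\|\le3H_k$, and Lemma 1(i) gives $\|t_k\nabla f_k(y_k)\|\le6H_k$. The vector $t_k\nabla f_k(y_k)$ has the form required in (13). Since $\tau\beta_k<\frac12$, induction yields

$$\|d_k\|\le12H_k,\qquad|\langle d_k,\bar h\rangle|\le12\varpi H_k .$$

By Lemma 1(i) again,

$$\|z_k-\bar x\|\le\|y_k-\bar x\|+\beta_k\|d_{k-1}\|\le9H_k.\tag{14}$$

The vector $p_k=z_k-P_{C_k}z_k$ is a multiple of $\xi_k$, and its norm is at most $9H_k$. By (4), $\|v_k\|\le10\omega H_k\le\varpi H_k$.

Let $\pi_k=\langle x_{k+1}-x_k,\bar h\rangle$, so that $\pi_0=0$. Since $x_{k+1}=y_k+d_k-p_k+v_k$, we obtain

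$$|\pi_k|\le\theta_k|\pi_{k-1}|+22\varpi H_k.\tag{15}$$

On the other hand, $\Delta\le1.05\sqrt s$, and so

$$\sum_{k=1}^N\pi_k\ge\tfrac45\sqrt s-\|x_1\|-\tfrac12\Delta\ge\tfrac15\Delta.\tag{16}$$

By (15), $|\pi_k|\le22\varpi B\Delta\min\{N,(1-\bar\theta)^{-1}\}$ for $k\le N$. As $\varpi=O(\omega)$, comparison with (16) proves (i).

By (4) and (14), $H_{k+1}\le19H_k$. Hence $B\le19^N$, and (ii) follows from (i) because $N^2\le4^N$.

For (iii), we may assume that $N\le1/\omega$. The first inequality in (14) now gives $\|z_k-\bar x\|\le(1+13\omega)H_k$. Thus $H_{k+1}\le(1+23\omega)H_k$ and $H_N\le e^{23}\Delta$. Since $\theta_k|\pi_{k-1}|\le\omega\Delta$, inequality (15) gives $|\pi_k|=O(\omega\Delta)$. Now (16) proves (iii). □

The hypothesis of (iii) holds, for instance, if $\alpha_k\le\omega$, $\beta_k\le\alpha_k^2$ and $\theta_k\|x_k-x_{k-1}\|\le\alpha_k\Delta$. This is the finite-horizon form of (2) mentioned in Sect. 1.

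**Corollary 2** *There is an absolute constant $B_0$ with the following property. Fix $K\ge K_0$ and $\bar\theta\in[\frac12,1)$. Let $n$ be even, let $n/s$ be sufficiently large in terms of $K$, and let $B\ge B_0$. Consider all instances of (3) that satisfy $\mathrm{RE}(2M+2,K)$, with $x_0=x_1$, a given bound $\Delta\ge\|x_1-\bar x\|$, and viscosity small at scale $\Delta/2$.*

*Allow any scaling of $(A,b)$ and any parameter rule for (1) that uses sign subgradients, has $\theta_k\le\bar\theta$ and keeps the iterates within $B\Delta$ of $\bar x$. Then the least worst-case number of iterations needed to reach the error $\Delta/2$ is*

$$\log\frac ns+\frac1B\sqrt{\frac ns},$$

*up to factors depending only on $K$ and $\bar\theta$. Without the restrictions involving $B$ and $\bar\theta$, it has order $\log(n/s)$.*

*Proof* For the upper bounds, apply Corollary 1(i) with $B/B_0$ in place of $B$, where $B_0$ is the constant in its bound on the iterates. In the unrestricted case take $B=B_0\sqrt{n/s}$. The lower bounds follow from Lemma 7 and Theorem 2(i), (ii). □

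## 5 Conclusions

For noiseless sparse recovery under the assumptions of Corollary 2, the best worst-case halving time of iteration (1) has order $\log(n/s)$. With negligible momentum it is at least of order $\sqrt{n/s}$. When the inertial parameters stay away from one, the gain is governed by how far the error is allowed to grow temporarily.

The constants in our proofs are large, so the results describe the limits of the iteration and do not amount to a practical tuning. We do not claim that the factor $K^4$ is optimal, and the lower bounds concern one halving from rest. If $B$ is bounded and $\theta_k$ may approach one, we obtain only the lower bound $(n/s)^{1/4}$ and the upper bound $(n/s)^{1/2}$. That case and the case of noisy data are left open.
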